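\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dg}{\operatorname{dg}}

\begin{document}
\title{A Short Convergence Proof for SPSA in the Connectivity Optimization of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The connectivity of a network can be measured by the mean first passage times of a random walk on it. Franssen, Zocca, and Heidergott minimize weighted sums of these times with a projected Simultaneous Perturbation Stochastic Approximation (SPSA) algorithm, and they derive its almost sure convergence from the theory of projected differential equations. We give a short proof from first principles, for fixed and random graphs and for their whole range of parameters. The idea is to run a companion sequence that takes the mean step and is pulled towards the iterates. A second-moment estimate keeps the two sequences close, and the objective decreases along the companion up to summable errors. No differential equation, Moreau envelope, or martingale convergence theorem is needed. As in the original proof, the conclusion is convergence to a connected set of stationary points. We also give conditions under which this set is a single point, and an example in which it is a circle.
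\end{abstract}

\begin{IEEEkeywords}
Markov processes, mean first passage times, stochastic approximation, projected gradient methods.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{andom} walks describe how traffic, information, or a patrolling robot moves through a network. The mean first passage times (MFPTs) of the walk tell how quickly one node is reached from another. Weighted sums of MFPTs, such as the Kemeny constant and the effective graph resistance, are therefore natural design criteria \cite{GBS,PAB}.

Without reversibility, minimizing such a sum is in general a non-convex problem. Franssen, Zocca, and Heidergott \cite{FZH} approach it with a version of SPSA \cite{Spall,Sadegh} that only ever evaluates irreducible Markov chains. Their main result is that this algorithm converges almost surely, on fixed graphs \cite[Theorem IV.3]{FZH} and on graphs with failing edges \cite[Theorem V.3]{FZH}. They word the conclusion as convergence to a stationary point. Their proof checks the hypotheses of Kushner and Yin \cite[Theorem 5.2.1]{KY}, which gives convergence to a connected set of stationary points on which the objective is constant. This is the sense in which we state and prove the theorem. Under its hypotheses alone, the set need not be a single point (Proposition~\ref{prop:circle}).

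The work in that proof is done by the cited theorem, which interpolates the iterates and the reflection terms, extracts limits, and identifies them as solutions of a projected differential equation. Borowski and Miasojedow \cite{BM} report a gap in its equicontinuity step and fill it for boxes. The shortest alternative we know combines the Moreau envelope inequality of Davis and Drusvyatskiy \cite{DD} with the convergence theorem of Li and Milzarek \cite{LM}. It is stated for unbiased gradients, and it uses the Lipschitz differentiability of the envelope, the supermartingale convergence theorem, and an analysis of excursions.

Our proof uses none of these tools. It compares the iterates with a single auxiliary sequence, along which the objective itself serves as a Lyapunov function. Auxiliary projected sequences are a familiar device \cite{NJLS}. The closest use we know is by Zheng and Lamperski \cite{ZL}, who compare projected stochastic gradient descent with noise-free trajectories that are restarted on successive time windows. We replace the restarts by a restoring force. Without the projection, the difference between our two sequences would be the recursively averaged noise of Ljung \cite{Ljung}.

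The paper makes three contributions.
\begin{itemize}
\item We prove the convergence theorem (Theorem~\ref{thm:main}) from Taylor's formula, two basic properties of the Euclidean projection, and the fact that a non-negative random variable with finite mean is almost surely finite.
\item The same proof covers a prescribed stationary distribution and random, possibly correlated, edge failures (Theorem~\ref{thm:random}).
\item Going beyond what the proof in \cite{FZH} yields, we obtain a single limit for constant weights if the step-size exponent exceeds $2/3$ (Theorem~\ref{thm:single}), and for every admissible exponent if the graph is fixed and the weights are generic (Proposition~\ref{prop:generic}).
\end{itemize}

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:fixed} contains the entire proof for fixed graphs, and Section~\ref{sec:random} carries it over to random graphs. Section~\ref{sec:single} presents the supplementary results on single limits, which are proved in the appendix and are not used before. Section~\ref{sec:end} concludes.

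\section{Notation and preliminaries}\label{sec:not}
Let $(V,E)$ be a strongly connected directed graph with $N$ nodes. For edge weights $x\in\mathbb{R}^{|E|}$, the matrix $P(x)$ has entries $x_{(i,j)}$ for $(i,j)\in E$ and zeros elsewhere. Let $Ax=b$ express that each row of $P(x)$ sums to one. The system may contain further linear equations, such as $\hat\pi P(x)=\hat\pi$ for a prescribed stationary distribution $\hat\pi$. Put
\begin{align*}
\X^{+}&=\{x: Ax=b,\ x_\ell>0\ \text{for all }\ell\in E\},\\
\X_\varepsilon&=\{x: Ax=b,\ x_\ell\ge\varepsilon\ \text{for all }\ell\in E\},
\end{align*}
where $\varepsilon>0$ is such that the polytope $\X_\varepsilon$ is non-empty. Let $d\ge1$ be the dimension of the null space of $A$, and let the columns of $B$ be an orthonormal basis of it. All derivatives are taken within the affine space $\{Ax=b\}$, so gradients satisfy $BB^\top\nabla J=\nabla J$.

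For $x\in\X^+$, the chain $P=P(x)$ is irreducible, and its MFPTs are the unique solution of
\begin{equation}\label{eq:mfpt}
M_{ij}=1+\sum_{l\ne j}P_{il}M_{lj},\qquad i,j\in V.
\end{equation}
Given non-negative weights $C_{ij}$, possibly depending on $P$, the objective is
\[
J(x)=S(P(x),C)=\sum_{i,j}C_{ij}M_{ij}.
\]
By Cramer's rule, $M$ is a rational function of $x$ without poles on $\X^+$. So is $J$, if $C$ is constant or consists of the Kemeny weights $\pi_i\pi_j=1/(M_{ii}M_{jj})$.

A point $x\in\X_\varepsilon$ is \emph{stationary} if no feasible direction decreases $J$ to first order, that is, if the Frank--Wolfe gap
\[
h(x)=\max_{z\in\X_\varepsilon}\langle\nabla J(x),x-z\rangle\ \ge 0
\]
vanishes. If $\nabla J$ is Lipschitz on $\X_\varepsilon$, then so is $h$, as a maximum of uniformly Lipschitz functions.

We write $\Proj$ for the Euclidean projection onto $\X_\varepsilon$. It does not increase distances, and
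\begin{equation}\label{eq:proj}
\langle v-\Proj[v],\,\Proj[v]-z\rangle\ge0\quad\text{for all } z\in\X_\varepsilon .
\end{equation}
The constants in $\OO(\cdot)$ are deterministic and do not depend on the iteration number $k$.

\section{Convergence of SPSA on fixed graphs}\label{sec:fixed}

\subsection{The algorithm}
Starting from $x_0\in\X_\varepsilon$, the algorithm of \cite{FZH} is
\begin{align}
x_{k+1}&=\Proj[x_k+\alpha_k\tilde\delta_k],\label{eq:alg}\\
\tilde\delta_k&=\frac{J(x_k-\eta_kB\Delta_k)-J(x_k+\eta_kB\Delta_k)}{2\eta_k}\,B\Delta_k.\label{eq:est}
\end{align}
Let $\mathcal F_k$ denote the history before $\Delta_k$ is drawn. We keep the labels that the assumptions carry in \cite{FZH}.
\begin{enumerate}
\item[\textbf{(A0)}] $J$ is of class $C^3$ on $\X^+$.
\item[\textbf{(A2)}] $\Delta_k$ is uniform on $\{-1,1\}^d$ and independent of $\mathcal F_k$. The gains are $\alpha_k=\alpha\lambda_k$ and $\eta_k=\eta(k+1)^{-\gamma_\eta}$, where $\lambda_k=(k_0+k+1)^{-\gamma_\alpha}$, $\alpha>0$, $k_0\ge0$, $\frac12<\gamma_\alpha\le1$, and $\gamma_\eta>(1-\gamma_\alpha)/2$.
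\item[\textbf{(A3)}] $0<\eta<\varepsilon/\sqrt d$.
\end{enumerate}
By \textbf{(A2)}, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k(\alpha_k+\eta_k^4)<\infty$.

\begin{theorem}\label{thm:main}
Assume \textbf{(A0)}, \textbf{(A2)}, and \textbf{(A3)}. Almost surely, $J(x_k)$ converges, and the limit points of $\{x_k\}$ form a non-empty compact connected set of stationary points. In particular, the distance from $x_k$ to this set tends to zero.
\end{theorem}

We need only one property of the estimator. Since $\|B\Delta_k\|=\sqrt d$, the segment joining the two evaluation points in \eqref{eq:est} lies in the compact set $\X_{\varepsilon-\eta\sqrt d}\subset\X^+$. Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\tilde\delta_k=-B\Delta_k\Delta_k^\top B^\top\nabla J(x_k)+\OO(\eta_k^2).
\end{equation}
Write $m_k=\E[\tilde\delta_k\mid\mathcal F_k]$. As $\E[\Delta_k\Delta_k^\top]=I$, we obtain
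\begin{equation}\label{eq:oracle}
\tilde\delta_k=\OO(1),\qquad m_k=-\nabla J(x_k)+\OO(\eta_k^2).
\end{equation}

\subsection{A companion sequence}
At the boundary of $\X_\varepsilon$, the projection turns centered noise into a drift of order $\alpha_k$, so the usual descent estimate for $J(x_k)$ fails. We follow instead the sequence defined by $y_0=x_0$ and
\begin{equation}\label{eq:comp}
y_{k+1}=\Proj[y_k+\alpha_km_k+\lambda_ku_k],\qquad u_k=x_k-y_k .
\end{equation}
It takes the mean step and is pulled towards $x_k$. Both sequences are adapted to $\{\mathcal F_k\}$ and have increments $\OO(\alpha_k)$.

\begin{lemma}\label{lem:track}
$\E\|u_k\|^2=\OO(\alpha_k)$.
\end{lemma}
\begin{proof}
The projection does not increase distances, so
\[
\|u_{k+1}\|\le\|(1-\lambda_k)u_k+\alpha_k(\tilde\delta_k-m_k)\| .
\]
After squaring, the cross term has mean zero. Hence, for some constant $K$,
\[
\E\|u_{k+1}\|^2\le(1-\lambda_k)^2\,\E\|u_k\|^2+K\lambda_k^2 .
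\]
Since $\gamma_\alpha\le1$, we have $1/\lambda_k\le1+1/\lambda_{k-1}$, that is, $(1-\lambda_k)\lambda_{k-1}\le\lambda_k$. As $u_0=0$ and $\lambda_k\le1$, induction gives $\E\|u_{k+1}\|^2\le K\lambda_k\le 2K\lambda_{k+1}$.
\end{proof}

\subsection{Descent along the companion}
We now read \eqref{eq:comp} as a gradient step with an error $e_k$. Define $e_k$ and $s_k$ by
\begin{equation}\label{eq:es}
\begin{aligned}
e_k&=m_k+\nabla J(y_{k+1})+u_k/\alpha,\\
y_{k+1}-y_k&=\alpha_k(e_k-s_k).
\end{aligned}
\end{equation}
Let $\kappa$ be a Lipschitz constant of $\nabla J$ on $\X_\varepsilon$. Because $y_{k+1}-x_k=-u_k+\OO(\alpha_k)$, \eqref{eq:oracle} shows that $e_k=\OO(\|u_k\|+\alpha_k+\eta_k^2)$. By Lemma~\ref{lem:track},
\begin{equation}\label{eq:err}
\E\|e_k\|^2=\OO(\alpha_k+\eta_k^4).
\end{equation}

\begin{lemma}\label{lem:descent}
We have $h(y_{k+1})=\OO(\|s_k\|)$ and, once $\kappa\alpha_k\le1$,
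\[
J(y_{k+1})-J(y_k)\le\tfrac12\alpha_k\big(\|e_k\|^2-\|s_k\|^2\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:es}, the point that is projected in \eqref{eq:comp} equals $y_{k+1}+\alpha_k(s_k-\nabla J(y_{k+1}))$. So \eqref{eq:proj} says that, for all $z\in\X_\varepsilon$,
\begin{equation}\label{eq:vi}
\langle\nabla J(y_{k+1}),y_{k+1}-z\rangle\le\langle s_k,y_{k+1}-z\rangle .
\end{equation}
Maximizing over $z$ proves the first claim. For the second, take $z=y_k$ and expand $J$ around $y_{k+1}$:
\begin{align*}
J(y_{k+1})-J(y_k)&\le\langle s_k,y_{k+1}-y_k\rangle+\tfrac\kappa2\|y_{k+1}-y_k\|^2\\
&\le\alpha_k\big(\langle s_k,e_k-s_k\rangle+\tfrac12\|e_k-s_k\|^2\big)\\
&=\tfrac12\alpha_k\big(\|e_k\|^2-\|s_k\|^2\big).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:track} and \eqref{eq:err}, the series $\sum_k\alpha_k(\|u_k\|^2+\|e_k\|^2)$ has finite mean, so it is almost surely finite. Fix an outcome for which it is finite. The rest of the proof is deterministic.

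Put $r_k=\sum_{j\ge k}\alpha_j\|e_j\|^2$ and $H_k=J(y_k)+r_k$. For large $k$, Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:H}
H_k-H_{k+1}\ge\tfrac12\alpha_k\big(\|s_k\|^2+\|e_k\|^2\big).
\end{equation}
Since $H_k$ is bounded below and $r_k\to0$, the sequence $J(y_k)$ converges and $\sum_k\alpha_k\|s_k\|^2<\infty$.

Let $w_k=h(y_k)+\|u_k\|$. As $h$ is Lipschitz, we have $w_{k+1}-w_k=\OO(\alpha_k)$ and, by Lemma~\ref{lem:descent}, $w_k=\OO(\|s_k\|+\alpha_k+\|u_k\|)$. Hence $\sum_k\alpha_kw_k^2<\infty$, and the increments
\[
w_{k+1}^3-w_k^3=\OO(\alpha_kw_k^2+\alpha_k^3)
\]
are absolutely summable (a variant of a device in \cite{Bottou}). So $w_k$ converges, and its limit is zero because $\sum_k\alpha_k=\infty$.

Thus $x_k-y_k\to0$ and $h(y_k)\to0$. It follows that $J(x_k)$ converges and that every limit point of $\{x_k\}$ is stationary. The set of limit points is non-empty and compact. If it split into two disjoint non-empty compact parts, the iterates would travel between them infinitely often with vanishing steps, and would have a limit point outside both. So it is connected.\hfill$\square$

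\section{An extension to random graphs}\label{sec:random}
Suppose that the edges in $\tilde E\subset E$ may fail, and that $(V,E\setminus\tilde E)$ is strongly connected. The random set $\mathcal E\subseteq\tilde E$ of surviving risky edges may have any distribution. Let $Q(x,\mathcal E)$ arise from $P(x)$ by deleting the failed edges and renormalizing the rows. The objective is now
\[
J(x)=\E_{\mathcal E}[S(Q(x,\mathcal E),C)].
\]
At step $k$, one observes $L\ge1$ copies $\mathcal E_{k,1},\dots,\mathcal E_{k,L}$ of $\mathcal E$, independently of $\Delta_k$ and of the past. Both evaluations of $J$ in \eqref{eq:est} are replaced by evaluations of
\[
J_k(x)=\frac1L\sum_{l=1}^LS(Q(x,\mathcal E_{k,l}),C).
\]
The history $\mathcal F_k$ includes the samples of the earlier steps.

\begin{theorem}\label{thm:random}
Assume \textbf{(A2)} and \textbf{(A3)}. Let $C$ be constant or, more generally, let each function $S(Q(\cdot,\mathcal E),C)$ satisfy \textbf{(A0)}. Then the conclusion of Theorem~\ref{thm:main} holds.
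\end{theorem}
\begin{proof}
On $\X^+$, each $Q(x,\mathcal E)$ is irreducible and rational in $x$ without poles, so \textbf{(A0)} holds for constant $C$. There are finitely many possible functions $J_k$. Hence \eqref{eq:taylor} holds for $J_k$ with a uniform constant. By independence and $\E[\nabla J_k(x)]=\nabla J(x)$, we recover \eqref{eq:oracle}, and Section~\ref{sec:fixed} used nothing else about the estimator.
\end{proof}

\section{From a limit set to a single limit}\label{sec:single}
One may ask whether the connected set in Theorem~\ref{thm:main} is a single point. The theorem of Kushner and Yin does not decide this. If the weights depend on $P$, as \cite{FZH} allows, the answer can be negative.

\begin{proposition}\label{prop:circle}
For every $\gamma_\alpha\in(\frac12,1]$, there is an instance with weights $C(P)$ that satisfies \textbf{(A0)}, \textbf{(A2)}, and \textbf{(A3)} and in which, with probability at least $\frac12$, the limit points of $\{x_k\}$ form a circle.
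\end{proposition}
\begin{proof}
See Appendix~\ref{app:circle}.
\end{proof}

For unconstrained stochastic gradient descent with bounded noise on analytic functions, single limits were obtained by Tadi\'c \cite{Tadic} for $\gamma_\alpha>3/4$ and by Dereich and Kassing \cite{DK} for $\gamma_\alpha>2/3$. With constraints, they were obtained for a modified algorithm \cite{QJM} and for growing sample sizes \cite{AJPT}. The companion sequence gives the range $\gamma_\alpha>2/3$ for \eqref{eq:alg} itself.

\begin{theorem}\label{thm:single}
In Theorem~\ref{thm:main} or~\ref{thm:random}, suppose that $\gamma_\alpha>2/3$ and that $J$ is real analytic on $\X^+$, as it is for constant weights and for the Kemeny weights. Then $x_k$ converges almost surely to a single stationary point.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

\begin{proposition}\label{prop:generic}
On a fixed graph, for Lebesgue-almost every constant matrix $C$, there are at most countably many stationary points. For such $C$, under \textbf{(A2)} and \textbf{(A3)}, $x_k$ converges almost surely to one of them.
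\end{proposition}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

\section{Conclusion and future work}\label{sec:end}
We have reduced the convergence of projected SPSA for Markov chains to one second-moment recursion and one descent inequality. The proof of Theorem~\ref{thm:main} applies to any compact convex set, any objective with a Lipschitz gradient, and any estimator that satisfies \eqref{eq:oracle}.

One question about single limits is settled neither here nor by the proof in \cite{FZH}. If $C$ is constant, $\gamma_\alpha\le2/3$, and the stationary set contains a continuum, we do not know whether the iterates must select one point of it.

\appendix

\subsection{Proof of Proposition~\ref{prop:circle}}\label{app:circle}
We adapt the classical spiral groove for gradient flows; see \cite{AMA}. Take three nodes, five of the six edges between them, and $\varepsilon=1/4$. Then $d=2$ and $\X_\varepsilon$ is a square. Put the origin at its center, and rescale lengths so that it contains the disc of radius $3$. This only rescales $\alpha$ and $\eta$. In polar coordinates $(1+\rho,\varphi)$, let $J=1$ for $\rho\le0$ and
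\[
J=1+\rho^4e^{-5\cos\psi},\qquad\psi=\varphi+\log\rho,
\]
for $\rho>0$. The derivatives of order $j\in\{1,2,3\}$ are $\OO(\rho^{4-j})$ near the unit circle, so $J$ is $C^3$. It is the objective for $C_{12}=J/M_{12}$ and all other weights zero. For $\rho>0$,
\[
\nabla J=e^{-5\cos\psi}\big(4\rho^3\nabla\rho+5\rho^4\sin\psi\,\nabla\psi\big)\ne0,
\]
because $\nabla\rho$ and $\nabla\psi$ are linearly independent. Moreover,
\[
\langle\nabla J,\nabla\psi\rangle=\rho^2e^{-5\cos\psi}\Big(4+5\Big(1+\frac{\rho^2}{(1+\rho)^2}\Big)\sin\psi\Big)
\]
has the sign of $\psi$ when $1\le|\psi|\le2$, since $|\sin\psi|>4/5$ there. So the non-negative function
\[
W=\max(|\psi|-1,0)^3+e^5(J-1)
\]
satisfies $\langle\nabla W,\nabla J\rangle\ge0$ for $|\psi|\le2$. Here the angle is real-valued and is continued along the polygonal path of the iterates.

Take $k_0=0$, $\gamma_\eta=2$, and any $\eta$ allowed by \textbf{(A3)}. Start at $\rho_0=1/2$ and $\psi_0=0$, where $W_0=1/16$. Let $\tau$ be the first $k$ with $\rho_k\ge1$ or $|\psi_k|\ge2$, so that $W_\tau\ge1$ if $\tau<\infty$. The constants below do not depend on $\alpha$.

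For small $\alpha$, we claim that $\rho_k\ge1/(k+2)$ for $k\le\tau$. If this holds at some $k<\tau$, then $\eta_k^2=\OO(\rho_k^3)$, and \eqref{eq:taylor} gives $\tilde\delta_k=\OO(\rho_k^3)$. The step then has length at most $\rho_k^2/2$, the projection is inactive, and
\[
\rho_{k+1}\ge\rho_k-\rho_k^2/2\ge\rho_k/(1+\rho_k)\ge1/(k+3).
\]
This proves the claim. Along such a step, $\nabla W=\OO(\rho_k^{-1})$ and $\nabla^2W=\OO(\rho_k^{-2})$. By \eqref{eq:oracle} and Taylor's formula, on $\{k<\tau\}$,
\[
\E[W_{k+1}-W_k\mid\mathcal F_k]\le\OO\big(\alpha_k(k+1)^{-3}+\alpha_k^2\big).
\]
Summing gives $\operatorname{Prob}(\tau\le n)\le\E W_{n\wedge\tau}\le\frac1{16}+\OO(\alpha)\le\frac12$ for all $n$, if $\alpha$ is small.

On $\{\tau=\infty\}$, Theorem~\ref{thm:main} forces $\rho_k\to0$ almost surely. Then $\varphi_k=\psi_k-\log\rho_k$ tends to infinity with vanishing increments, so the limit points fill the unit circle.

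\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}
We use the \L ojasiewicz inequality of Bolte, Daniilidis, and Lewis \cite[Theorem 3.1]{BDL}, applied to the subanalytic function equal to $J$ on $\X_\varepsilon$ and to $+\infty$ elsewhere. It states that, for each stationary point $a$, there are $\theta\in(0,1)$ and $c\ge1$ such that
\[
|J(y)-J(a)|^\theta\le c\|s\|
\]
whenever $y\in\X_\varepsilon$ is near $a$ and $s-\nabla J(y)$ lies in the normal cone of $\X_\varepsilon$ at $y$. The rest is the standard finite-length argument \cite{AMA,ABS}, with the tail of the errors added to the objective as in \cite{LMQ}.

Since $\gamma_\alpha>2/3$ and $\gamma_\eta>(1-\gamma_\alpha)/2$, we can choose $p$ with
\[
1-\gamma_\alpha<p<\min(2\gamma_\alpha-1,\ \gamma_\alpha+4\gamma_\eta-1).
\]
By \eqref{eq:err}, $\sum_kk^p\alpha_k\|e_k\|^2$ has finite mean. Fix an outcome as in the proof of Theorem~\ref{thm:main} for which this series is also finite. Then $r_k\le k^{-p}$ for large $k$. Subtract a constant from $J$ so that $J(y_k)\to0$. By \eqref{eq:H}, $H_k$ is eventually non-increasing, with limit zero.

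The limit points of $\{y_k\}$ form a compact set of stationary points on which $J=0$. Cover it by finitely many neighborhoods as above. By \eqref{eq:vi}, $s_{k-1}-\nabla J(y_k)$ is normal to $\X_\varepsilon$ at $y_k$. Hence, with the largest of the constants $\theta$ and $c$, we have $|J(y_k)|^\theta\le c\|s_{k-1}\|$ for large $k$. This remains true if $\theta<1$ is increased, so we may assume $p\theta>1-\gamma_\alpha$. Then $b_k=\alpha_kk^{-p\theta}$ is summable.

Put $\ell_k=\alpha_k(\|s_k\|+\|e_k\|)\ge\|y_{k+1}-y_k\|$. For large $k$,
\[
\alpha_kH_k^\theta\le\alpha_k\big(c\|s_{k-1}\|+r_k^\theta\big)\le c(\ell_{k-1}+b_k).
\]
Let $D_k=\frac{4c}{1-\theta}(H_k^{1-\theta}-H_{k+1}^{1-\theta})$. By \eqref{eq:H} and the concavity of $t\mapsto t^{1-\theta}$,
\[
\ell_k^2\le4\alpha_k(H_k-H_{k+1})\le\alpha_kH_k^\theta D_k/c\le(\ell_{k-1}+b_k)D_k .
\]
Therefore $2\ell_k\le\ell_{k-1}+b_k+D_k$. The terms $D_k$ telescope, so summing gives $\sum_k\ell_k<\infty$. Thus $y_k$ converges, and so does $x_k=y_k+u_k$.

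\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}
We first show that $x\mapsto M$ has an injective derivative on $\X^+$. Let $\dg(M)$ be the diagonal part of $M$, let $M_0=M-\dg(M)$, and let $\bar1$ be the vector of ones. Then \eqref{eq:mfpt} reads $M=\bar1\bar1^\top+PM_0$, or
\[
(I-P)M_0=\bar1\bar1^\top-\dg(M).
\]
If the derivative of $M$ vanishes in a direction $P'$, then $P'M_0=0$. Each row $w$ of $P'$ satisfies $w\bar1=0$. The kernel of $I-P$ is spanned by $\bar1$, so $w=a(I-P)$ for some row vector $a$. Subtracting a multiple of the stationary distribution, we may assume $a\bar1=0$. Then $0=wM_0=-a\dg(M)$, so $a=0$ and $P'=0$.

Let $F$ be the relative interior of a face of $\X_\varepsilon$ of positive dimension. The gradient of $J|_F$ at $x$ is linear in $C$, and this linear map is the transpose of the derivative of $M|_F$. It is therefore onto, and $(x,C)\mapsto\nabla(J|_F)(x)$ is a submersion. By the transversality theorem \cite[Ch.~2, \S3]{GP}, if a smooth family of maps is jointly a submersion, then zero is a regular value of almost every member. So, for almost every $C$, the critical points of $J|_F$ are isolated, hence countable.

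There are finitely many faces, and each stationary point is a vertex or a critical point of some $J|_F$. A non-empty countable connected subset of a Euclidean space is a point, so Theorem~\ref{thm:main} completes the proof.

\end{document}
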